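# Verifying Nonlinear Data Attribution: Optimal-Error Learning and Verification of AC⁰[q]

Claude

*Autonomous unpublished manuscript*

## Abstract

A datamodel predicts how a trained model would behave if its training set were changed. Karchmer, Pawelczyk and Neel showed that an untrusted Prover can convince a Verifier that a *linear* datamodel is within $\varepsilon$ of the best one, while the Verifier retrains only $O(1/\varepsilon^2)$ models. We replace the linear benchmark by all constant-depth circuits with AND, OR, NOT and $\mathrm{MOD}_q$ gates, for a prime $q$, together with all ensembles of such circuits. Our protocol has two messages and is sound against unbounded Provers. The Verifier needs $O(1/\varepsilon)$ retrainings, which is optimal, and random examples suffice. For polynomial-size circuits and $\varepsilon\ge1/\mathrm{polylog}\,N$, where $N$ is the dataset size, both parties run in quasi-polynomial time.

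The best previous protocol for this class with comparable running time used quasi-polynomially many Verifier examples and guaranteed classification error $\mathrm{polylog}(N)\cdot\mathrm{opt}$. Ours guarantees $\mathrm{opt}+\varepsilon$. To our knowledge this accuracy is new even without verification: it answers a question of Carmosino, Impagliazzo, Kabanets and Kolokolova on agnostic learning of $\mathrm{AC}^0[q]$. The same method verifies decision trees in polynomial time, and it verifies every class that is agnostically learnable from random examples with polynomial overhead.

## 1 Introduction

Data attribution asks how a model's behavior depends on its training data. In its predictive form, the answer is a *datamodel*: a function that takes a subset of the data and predicts the result of training on it (Ilyas et al., 2022). Fitting a datamodel takes many training runs, so the people who rely on one can rarely recompute it.

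Karchmer, Pawelczyk and Neel (2025) brought interactive proofs to this problem. They gave a two-message protocol that certifies a linear datamodel as nearly optimal among linear datamodels. Their Verifier retrains $O(\log(1/\delta)/\varepsilon^2)$ times, whatever the size of the dataset.

A linear benchmark can be weak. If several contributors supply the same fact, the model may know it whenever at least one of them is present. Another behavior may need two sources together. Such effects are ORs and ANDs, and they can be nested. A Prover can omit this structure and still hand over the best linear fit. This leads to our question:

> *Can a few retrainings certify that a datamodel is as good as every member of a rich nonlinear family, without either party searching that family exhaustively?*

**The Result in Brief.** They can, for constant-depth circuits with modular counting gates. This class is at the frontier of what is known to be learnable. The Verifier's number of retrainings depends on neither the dataset size nor the size and depth of the circuits.

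**Nonlinear Datamodels.** Encode a subset of $N$ training points by $x\in\{\pm1\}^N$, and let $f(x)\in[-1,1]$ be the output of the model trained on it. Subsets are drawn from $\mu=\mathcal B_p$, which includes each point independently with probability $p$. A datamodel $h$ has error
$$\mathrm{mse}(f,h)=\mathbb E_{x\sim\mu}(f(x)-h(x))^2 .$$

For a prime $q$, an $\mathrm{AC}^0[q]$ circuit has constant depth and uses NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_q$ gates. We compare $h$ with all convex combinations of such circuits. These include decision trees, DNF formulas, and forests with any number of trees. For $q=2$ they also include the interaction terms $\prod_{i\in S}x_i$ of every order.

**Computational Cost.** Earlier work on this class treats Boolean $f$ under the uniform distribution. Write $\mathrm{opt}$ for the classification error of the best circuit. Carmosino et al. (2016) learned $\mathrm{AC}^0[q]$ with membership queries in quasi-polynomial time when $\mathrm{opt}=0$. Carmosino et al. (2017) reached error $\mathrm{polylog}(N)\cdot\mathrm{opt}$ and left open whether $\mathrm{opt}+\varepsilon$ is attainable. Gur et al. (2024) turned that learner into an interactive proof. They also showed that $O(1/\varepsilon)$ examples suffice if the honest Prover is computationally unbounded.

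For polynomial-size circuits, constant confidence and $\varepsilon\ge1/\mathrm{polylog}\,N$, the comparison is as follows.

| | Error | Verifier's examples | Learner's or Prover's time |
|---|---|---|---|
| Carmosino et al. (2017) | $\mathrm{polylog}(N)\cdot\mathrm{opt}$ | no verification | quasi-polynomial |
| Gur et al. (2024), Theorem 1.2 | $\mathrm{polylog}(N)\cdot\mathrm{opt}$ | quasi-polynomial | quasi-polynomial |
| Gur et al. (2024), Theorem 1.4 | $\mathrm{opt}+\varepsilon$ | $O(1/\varepsilon)$ | unbounded |
| **This paper** | $\mathrm{opt}+\varepsilon$ | $O(1/\varepsilon)$ | quasi-polynomial |

**Trust Issues: Spot-Checks Are Not Enough.** After $O(1/\varepsilon)$ spot-checks, an $\varepsilon$ fraction of the Prover's answers may still be false. The Prover chooses these answers after seeing all the questions, and an ordinary learning guarantee says nothing about such errors. Karchmer et al. handle this by proving that the residual estimator of Saunshi et al. (2022) tolerates about an $\varepsilon^2$ fraction of false answers. Chen, Kalai and Xi (2026) verify general oracle computations under the assumption that they are robust. For circuits, we must construct a robust computation.

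### 1.1 Our Contributions

**Conceptual contributions.** We reduce both learning and verification to an object that we call an *audit*. An audit assigns a score to a table of signs. The score bounds the table's correlation with the benchmark class, however the table was produced, and it is small on random tables. The Prover improves its datamodel until the residual has a small score. The Verifier recomputes that score from spot-checked answers.

**Technical contributions.** We show that every audit gives a two-message protocol with $O(\log(1/\delta)/\varepsilon)$ retrainings. We construct audits for circuits, for functions of small Fourier $\ell_1$ norm, and for all classes that are agnostically learnable from random examples.

**Main Technical Contribution.** Our audit for $\mathrm{AC}^0[q]$ computes two matrix ranks. On a typical random table, it certifies that no low-degree polynomial agrees with the table on much more than half of the entries. Reaching the threshold $1/2$ is what removes the multiplicative loss in the error.

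The ingredients have the following sources.

- Rank tests come from Razborov (1987), Smolensky (1987) and Razborov and Rudich (1997). Their use for learning, through the designs of Nisan and Wigderson (1994), is due to Carmosino et al.
- Our analysis of random tables adapts the proof by Kudekar et al. (2017) that Reed–Muller codes achieve erasure capacity.
- The fitting procedure is boosting in the style of Trevisan, Tulsiani and Vadhan (2009), Kalai and Kanade (2009) and Feldman (2010). Goldberg and Kabanets (2023) and Karchmer (2024) combine reconstruction with agnostic boosting in other settings.
- Kothari and Livni (2018) relate agnostic learning to the refutation of random labels.
- Hiding known examples among the Prover's questions is due to Goldwasser et al. (2021), and was developed further by Gur et al.

## 2 Formal PAC-Verification Framework and Main Theorem

**Communication.** The Verifier $\mathsf V$ and the Prover $\mathsf P$ exchange bit strings. The Verifier's coins and examples are private.

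**Shared resources.** Both parties know $N\ge2$, $p\in(0,1)$ and a class $\mathcal C$ of functions $\{\pm1\}^N\to[-1,1]$. As in Karchmer et al., training is reproducible, so $f$ is a fixed function and one evaluation of $f$ is one retraining. We assume that $p$ and the values of $f$ have finite binary expansions, and we suppress polynomial dependence on their lengths.

**Termination.** The Verifier outputs either $\mathrm{abort}$ or a circuit computing a function $h:\{\pm1\}^N\to[-1,1]$.

### 2.1 The Protocol Guarantees

Call $h$ **$\varepsilon$-good** if
$$\mathrm{mse}(f,h)\le\inf_{g\in\operatorname{conv}\mathcal C}\mathrm{mse}(f,g)+\varepsilon$$
and, whenever $f$ and the members of $\mathcal C$ are $\pm1$-valued, also
$$\Pr_\mu[\operatorname{sgn}h\ne f]\le\min_{c\in\mathcal C}\Pr_\mu[c\ne f]+\varepsilon .$$
We set $\operatorname{sgn}0=1$.

**Definition 1** (PAC-verification, after Goldwasser et al., 2021). A pair $(\mathsf V,\mathsf P)$ is an *$(\varepsilon,\delta)$-PAC verifier for $\mathcal C$* if the following hold for every $f:\{\pm1\}^N\to[-1,1]$.

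- **Completeness.** With the honest Prover, $\mathsf V$ outputs an $\varepsilon$-good $h$ with probability at least $1-\delta$.
- **Soundness.** With any Prover, even an unbounded one that knows $f$, the probability that $\mathsf V$ outputs an $h$ that is not $\varepsilon$-good is at most $\delta$.

The **cost** $\kappa$ is the number of values of $f$ that $\mathsf V$ obtains for itself.

### 2.2 Main Theorem

**Theorem 1** (Main Theorem). *Fix a prime $q$ and a depth $d$. Let $\mathcal C$ be the class of $\mathrm{AC}^0[q]$ circuits of depth $d$ and size at most $s$, where $s\ge2$. For every $p$ and all $\varepsilon,\delta\in(0,1/2)$, there is a two-message $(\varepsilon,\delta)$-PAC verifier for $\mathcal C$ with*
$$\kappa=O\!\left(\frac{\log(1/\delta)}{\varepsilon}\right),$$
*where the constant is absolute. The Verifier may use independent random examples $(x,f(x))$, $x\sim\mu$, in place of chosen retrainings. Both parties run in time*
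$$\exp\!\Big(O_{q,d}\big(\varepsilon^{-2}\log^{2d}(s/\varepsilon)\log^2N\big)\Big)\cdot\mathrm{polylog}(1/\delta).$$
*The same holds for the Boolean functions of degree at most $D$ over $\mathbb F_q$, for any $D\ge1$, with $D^2$ in place of $\log^{2d}(s/\varepsilon)$.*

**Corollary 2** (Agnostic learning). *Under every $\mathcal B_p$, these classes can be agnostically learned to error $\mathrm{opt}+\varepsilon$ in the same time, using non-adaptive membership queries.*

Appendix F shows that $\Omega(1/\varepsilon)$ retrainings are necessary, already for conjunctions.

**Remark.** As in the quasi-polynomial-time results in the table, the output $h$ need not belong to $\mathcal C$. The Verifier saves retrainings, but its other computation remains quasi-polynomial. The running time is exponential in $1/\varepsilon^2$.

**Other Families of Datamodels.** For several other classes the protocol has only polynomial overhead.

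**Theorem 3.** *Two messages and $O(\log(1/\delta)/\varepsilon)$ random examples also suffice in the following cases.*

*(a) $\mathcal C$ is any Boolean class with a time-$T_0$ agnostic learner from random examples, at accuracy and confidence parameters $\varepsilon/416$. The learner need only work when the marginal is $\mu$, with possibly random labels. Both parties run in time $\mathrm{poly}(T_0,N,1/\varepsilon,\log(1/\delta))$.*

*(b) $p=1/2$, and $\mathcal C$ consists of all $c:\{\pm1\}^N\to[-1,1]$ with $\sum_S|\hat c(S)|\le s$. This includes decision trees with $s$ leaves. Both parties run in time $\mathrm{poly}(N,s,1/\varepsilon,\log(1/\delta))$.*

Part (a) applies to halfspaces with $T_0=N^{\mathrm{poly}(1/\varepsilon)}$ (Blais, O'Donnell and Wimmer, 2010). A linear function clipped to $[-1,1]$ is an average of halfspaces, and clipping cannot increase its mean squared error. So this benchmark already dominates all linear datamodels.

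## 3 A Simple but Slow Verification Protocol

If time is ignored, the query-delegation protocol of Goldwasser et al. solves the classification problem for a finite class $\mathcal C$:

1. The Verifier sends $O(\log(|\mathcal C|/\delta)/\varepsilon^2)$ independent subsets.
2. The Prover returns their values under $f$.
3. The Verifier checks $O(\log(1/\delta)/\varepsilon)$ values at random and outputs the member of $\mathcal C$ that best fits the table.

A small fraction of false values changes every empirical error only slightly, so this protocol is sound.

**Motivation for a Structured Challenge.** The last step is the obstacle. Since $\mathrm{AC}^0[2]$ contains parities, fitting it on independent examples is at least as hard as learning parity with noise. We will instead use correlated subsets, on which a useful bound on the best fit can be computed by linear algebra.

## 4 An Improved Interactive Protocol

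Write $\langle g,g'\rangle=\mathbb E_\mu[gg']$ and $\|g\|^2=\langle g,g\rangle$.

**Definition 2** (Audit). An *$\alpha$-audit of cost $T\ge\max(N,1/\alpha)$* for $\mathcal C$ consists of three randomized algorithms, each running in time at most $T$.

The **design** samples a seed $z$, which determines points $x_1(z),\dots,x_L(z)$, each with law $\mu$. Given $a$ and $x$, it can also sample $z$ conditioned on $x_a(z)=x$.

The **score** maps $z$ and $b\in\{\pm1\}^L$ to $U(z,b)\in[0,1]$. Let $\bar U(z,b)$ be its mean over its own coins. For $r:\{\pm1\}^N\to[-1,1]$, put $u(r)=\mathbb E\,U(z,b)$, where, given $z$, the $b_a$ are independent signs with means $r(x_a(z))$. We require:

- **(A1)** $u(0)\le\alpha$.
- **(A2)** $\mathbb E_z\Delta_c(z)\le\alpha$ for every $c\in\mathcal C$, where
$$\Delta_c(z)=\max_{b\in\{\pm1\}^L}\Big\{\frac1L\sum_ab_a\,c(x_a(z))-\bar U(z,b)\Big\}\in[-1,1].$$

The **corrector** has query access to $r$ and outputs a circuit $g$ with values in $[-1,1]$. We require:

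- **(A3)** If $u(r)>2\alpha$, then $\langle r,g\rangle\ge1/T$ with probability at least $1/T$.

**Theorem 4** (Audits give protocols). *Suppose $\mathcal C$ has an $\alpha$-audit of cost $T$, with $\alpha=\varepsilon/52$. Then $\mathcal C$ has a two-message $(\varepsilon,\delta)$-PAC verifier that uses $\kappa=\lceil\ln(4/\delta)/\alpha\rceil$ retrainings or random examples. Both parties run in time $\mathrm{poly}(T,\log(1/\delta))$.*

In outline, the protocol is as follows.

- **Round 1 ($\mathsf V\to\mathsf P$): Challenge.** The Verifier sends many independent seeds and secretly marks $\kappa$ of the resulting subsets.
- **Round 2 ($\mathsf P\to\mathsf V$): Response.** The Prover sends a datamodel $h$ and the values of $f$ on all the subsets.
- **Round 3 ($\mathsf V$): Verification.** The Verifier checks the marked values. It then checks that the reported residual $(f-h)/2$ has a small score, and is nearly uncorrelated with $h$ and $\operatorname{sgn}h$.

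### 4.1 Proof Sketch of Main Theorem

The full proof is in Appendices A–D. We index subsets by $\mathbb F_q^\ell$, so that every circuit is approximated by a polynomial in the index of degree much smaller than $\sqrt\ell$. A table of signs splits $\mathbb F_q^\ell$ into two parts. We restrict a Reed–Muller code of rate about $1/2$ to each part and add the two ranks. For random signs the sum is nearly $q^\ell$. Correlation with a low-degree polynomial forces a proportional deficit, and this deficit is our score.

**Completeness.** If the residual has a large score, then the score distinguishes it from random signs. A hybrid argument gives a function correlated with the residual, and adding a multiple of it to $h$ lowers the mean squared error. This can happen only a bounded number of times.

**Soundness.** A Prover that falsifies more than an $\alpha$ fraction of the values is caught. Otherwise, every correlation with the residual moves by at most $\alpha$. Condition (A2) covers all tables, so it covers the falsified one.

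**Efficiency.** The Verifier evaluates $f$ only at the marked subsets.

## A Preliminaries

When a sign is an input or output of a polynomial over $\mathbb F_q$, we encode $+1$ as $1$ and $-1$ as $0$. We use three published results.

**Fact 1** (Razborov, 1987; Smolensky, 1987). Let $c$ be an $\mathrm{AC}^0[q]$ circuit of size $s\ge2$ and depth $d$. For every input distribution and every $\eta\in(0,1)$, some polynomial over $\mathbb F_q$ of degree at most $((q-1)\lceil\log_2(s/\eta)\rceil)^d$ disagrees with $c$ with probability at most $\eta$.

**Fact 2** (Friedgut and Kalai, 1996). There is an absolute constant $c_1$ with the following property. Take an increasing family of subsets of an $n$-element set that is invariant under a transitive permutation group. Let $\varphi(t)$ be its probability when each element is included independently with probability $t$. If $\eta\in(0,1/2)$ and $\varphi(t)>\eta$, then $\varphi(t')>1-\eta$ whenever
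$$t+\frac{c_1\log(1/(2\eta))}{\log n}\le t'\le1 .$$

**Fact 3** (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). Given queries to $r:\{\pm1\}^N\to[-1,1]$ and $\theta>0$, one can compute in time $\mathrm{poly}(N,1/\theta)$ a list that, with probability at least $1/2$, contains every $S$ with $|\hat r(S)|\ge\theta$. The Fourier coefficients here are taken under the uniform distribution.

For a datamodel $h$, define
$$r_h=\frac{f-h}2,\qquad \mathrm{gap}(h)=\sup_{c\in\mathcal C}\langle r_h,c\rangle+\max\big\{|\langle r_h,h\rangle|,\ |\langle r_h,\operatorname{sgn}h\rangle|\big\}.$$
The next lemma is a special case of the principle behind calibrated multiaccuracy (Gopalan et al., 2023).

**Lemma 1.** *If $\mathrm{gap}(h)\le\varepsilon/4$, then $h$ is $\varepsilon$-good.*

*Proof.* For $g\in\operatorname{conv}\mathcal C$,
$$\|f-h\|^2-\|f-g\|^2=4\langle r_h,g-h\rangle-\|g-h\|^2\le4\,\mathrm{gap}(h).$$
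For Boolean $f$ and $c\in\mathcal C$, write $f=h+2r_h$. Then
$$\Pr[\operatorname{sgn}h\ne f]-\Pr[c\ne f]=\tfrac12\langle h,c-\operatorname{sgn}h\rangle+\langle r_h,c-\operatorname{sgn}h\rangle .$$
The first term is at most $0$, and the second is at most $\mathrm{gap}(h)$. ∎

## B Efficient Fitting of a Datamodel That Passes the Audit

**Lemma 2** (Fitting). *Given an $\alpha$-audit of cost $T$ and queries to $f$, one can compute in time $\mathrm{poly}(T,\log(1/\delta))$ a circuit $h$, described by $\Lambda=\mathrm{poly}(T)$ bits, such that with probability at least $1-\delta/2$,*
$$u(r_h)\le2\alpha,\qquad|\langle r_h,h\rangle|\le\alpha,\qquad|\langle r_h,\operatorname{sgn}h\rangle|\le\alpha.\tag{1}$$
*Every $h$ satisfying (1) has $\mathrm{gap}(h)\le4\alpha$.*

*Proof.* Round $T$ up to a power of two and put $\gamma=1/T\le\alpha$. Start with $h=0$, and repeat the following at most $T^2+1$ times.

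1. Form a list containing $h$, $\operatorname{sgn}h$, and $O(T\log(T/\delta))$ independent outputs of the corrector on $r_h$.
2. For each listed $g$, estimate $\langle r_h,g\rangle$ to within $\gamma/4$ using fresh random examples.
3. If every estimate has absolute value below $3\gamma/4$, stop. Otherwise choose a $g$ whose estimate has absolute value at least $3\gamma/4$, and let $\sigma$ be the sign of that estimate. Replace $h$ by $h+\gamma\sigma g$, clipped to $[-1,1]$.

By Hoeffding's inequality, (A3) and a union bound, with probability at least $1-\delta/2$ two things hold in every iteration. All the estimates are accurate, and if $u(r_h)>2\alpha$, the list contains a $g$ with $\langle r_h,g\rangle\ge\gamma$. Assume this event.

At an update we have $\sigma\langle r_h,g\rangle\ge\gamma/2$, so
$$\|f-h-\gamma\sigma g\|^2\le\|f-h\|^2-4\gamma\sigma\langle r_h,g\rangle+\gamma^2\le\|f-h\|^2-\gamma^2 .$$
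Clipping cannot increase the distance to $f$. The initial squared distance is at most $1$, so the procedure stops after at most $T^2$ updates. At that point every listed $g$ has $|\langle r_h,g\rangle|<\gamma$, which implies (1). Each update reuses the output of the current circuit and adds $\mathrm{poly}(T)$ gates. This gives the size and time bounds.

For the last claim, draw $z$ and $b$ as in the definition of $u(r_h)$. For $c\in\mathcal C$, condition (A2) gives
$$\langle r_h,c\rangle=\mathbb E\,\frac1L\sum_ab_a\,c(x_a(z))\le u(r_h)+\mathbb E\Delta_c(z)\le3\alpha .\qquad∎$$

Say that a design has **overlap $w$** if its seed consists of independent $p$-biased bits, each $x_a$ is a fixed list of $N$ distinct seed bits, and any two lists share at most $w$ seed bits. For such a design, conditioning on $x_a=x$ just fixes $N$ bits of the seed. The Nisan–Wigderson argument supplies the corrector.

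**Lemma 3** (Small overlap gives a corrector). *Suppose a design of overlap $w$ and a score both run in time $T_1$ and satisfy (A1) and (A2). Then they extend to an $\alpha$-audit of cost $\mathrm{poly}(T_1,2^w,1/\alpha)$. The corrector's query locations do not depend on $r$.*

*Proof.* Let $u_a$ be the expected score when $b_1,\dots,b_a$ have means $r(x_1),\dots,r(x_a)$ and the remaining signs are uniform. Thus $u_0=u(0)$ and $u_L=u(r)$.

The corrector picks $a\in[L]$ uniformly. It samples the seed bits outside $x_a$, uniform signs $b_{>a}$, and the coins of the score. Let $z(x)$ be the seed obtained by setting $x_a=x$.

For each $a'<a$, the point $x_{a'}(z(x))$ depends on at most $w$ bits of $x$. For each setting of those bits, the corrector queries $r$ at the resulting point and stores an independent sign with that mean. Let $b_{<a}(x)$ be the signs looked up in these tables. The corrector outputs
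$$g(x)=\tfrac12\Big[U\big(z(x),(b_{<a}(x),+1,b_{>a})\big)-U\big(z(x),(b_{<a}(x),-1,b_{>a})\big)\Big].$$
This is a circuit of size $\mathrm{poly}(T_1,2^w)$.

For an independent $x\sim\mu$, the triple $(z(x),b_{<a}(x),b_{>a})$ has the law that it has in both hybrid $a-1$ and hybrid $a$. Given $x$ and the corrector's choices, changing the mean of $b_a$ from $0$ to $r(x)$ changes the expected score by $r(x)g(x)$. Hence $\mathbb E[\langle r,g\rangle\mid a]=u_a-u_{a-1}$, and
$$\mathbb E\langle r,g\rangle=\frac{u(r)-u(0)}L .$$
If $u(r)>2\alpha$, this exceeds $\alpha/L$. Since $\langle r,g\rangle\le1$, we then have $\langle r,g\rangle\ge\alpha/(2L)$ with probability at least $\alpha/(2L)$. ∎

## C Our Full Protocol

**Algorithm 1.** The parties share an $\alpha$-audit with $\alpha=\varepsilon/52$. Let $\Lambda$ be as in Lemma 2 and let $\kappa=\lceil\ln(4/\delta)/\alpha\rceil$. Let $R$ be the least multiple of $\kappa$ with
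$$R\ge2\big(\Lambda+\ln(32/\delta)\big)/\alpha^2 .$$

**Round 1: $\mathsf V\to\mathsf P$.**

1. Sample independent seeds $z_1,\dots,z_R$, and write $x_{j,a}=x_a(z_j)$.
2. Split the seeds into $\kappa$ equal groups. In each group, secretly mark one uniformly random pair $(j,a)$.
3. Send the seeds.

**Round 2: $\mathsf P\to\mathsf V$.**

4. Compute $h$ by Lemma 2, independently of the seeds.
5. Send the $\Lambda$-bit description of $h$ and all the values $y_{j,a}=f(x_{j,a})$.

**Round 3: $\mathsf V$ verifies.**

6. Abort if the message is malformed or some $y_{j,a}\notin[-1,1]$. Clip the outputs of $h$ to $[-1,1]$.
7. Abort if $y_{j,a}\ne f(x_{j,a})$ at a marked pair.
8. Put $\tilde r_{j,a}=(y_{j,a}-h(x_{j,a}))/2$. Draw independent signs $b_{j,a}$ with means $\tilde r_{j,a}$, and compute $U_j=U(z_j,b_j)$ with fresh coins.
9. Output $h$ if
$$\frac1R\sum_jU_j\le3\alpha\quad\text{and}\quad\Big|\frac1{RL}\sum_{j,a}\tilde r_{j,a}\,g(x_{j,a})\Big|\le2\alpha\ \text{ for }g\in\{h,\operatorname{sgn}h\}.$$
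Otherwise abort.

**Using Random Examples.** A Verifier that holds $\kappa$ random examples chooses the marks first and assigns one example to each mark. It samples each marked seed conditioned on $x_{j,a}$ being the assigned point. Every $x_a(z)$ has law $\mu$, so the seeds and marks have the same joint law as above. The Verifier then already knows the values needed in Step 7.

## D Proof of Main Theorem

We first construct the audit for circuits and then analyze Algorithm 1.

### D.1 Supporting Lemmas: The Rank Audit

Let $L=q^\ell$, and index tables by $a\in\mathbb F_q^\ell$. Let $P_j$ be the space of functions $\mathbb F_q^\ell\to\mathbb F_q$ of total degree at most $j$. It is invariant under invertible affine changes of variables. Put $k=\lceil(q-1)\ell/2\rceil$.

The monomials with all exponents below $q$ form a basis of the function space. So $\dim P_j/L$ is the probability that a sum of $\ell$ independent uniform elements of $\{0,\dots,q-1\}$ is at most $j$. This sum is symmetric about $(q-1)\ell/2$. By the local central limit theorem, it takes each value with probability at most $C_q/\sqrt\ell$. Therefore, for every integer $D'\ge0$,
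$$\frac{\dim P_k}L\ge\frac12,\qquad\frac{\dim P_{k+D'}}L\le\frac12+\frac{C_q(D'+1)}{\sqrt\ell}.\tag{2}$$

For $S\subseteq\mathbb F_q^\ell$, let $\mathrm{rk}(S)$ be the dimension of the restriction of $P_k$ to $S$. For a table $b$, let $S_\pm=\{a:b_a=\pm1\}$, and define its **rank deficit**
$$\mathrm{def}(b)=1-\frac{\mathrm{rk}(S_+)+\mathrm{rk}(S_-)}L\ \ge 0.$$
Gaussian elimination computes it in time $\mathrm{poly}(L)$.

**Lemma 4** (Agreement forces a deficit). *For every table $b$ and every $Q\in P_{D'}$, the fraction of points on which $Q$ agrees with $b$ is at most*
$$\frac12+\frac{C_q(D'+1)}{\sqrt\ell}+\mathrm{def}(b).$$

*Proof.* Let $G=\{a:Q(a)=\mathbf 1_{S_+}(a)\}$ be the agreement set. The space
$$W=\{v\mathbf 1_{S_+}+v'\mathbf 1_{S_-}:v,v'\in P_k\}$$
has dimension $\mathrm{rk}(S_+)+\mathrm{rk}(S_-)$. On $G$, an element of $W$ coincides with $vQ+v'(1-Q)\in P_{k+D'}$. The kernel of restriction to $G$ has dimension at most $L-|G|$. Hence
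$$L(1-\mathrm{def}(b))=\dim W\le\dim P_{k+D'}+L-|G| .$$
Rearrange and apply (2). ∎

**Lemma 5** (Random tables have a small deficit). *There is an absolute constant $C$ such that, if $\eta\in(0,1/10]$ and $\ell\ge C\eta^{-1}\log(1/\eta)$, then a uniformly random table satisfies $\mathbb E\,\mathrm{def}(b)\le5\eta$.*

*Proof.* Let $S_t$ contain each point independently with probability $t$. Let $\varphi(t)$ be the probability that evaluation at $0$, as a linear functional on $P_k$, lies in the span of the evaluations at the points of $S_t\setminus\{0\}$. By translation invariance, the same probability results for any other point in place of $0$.

Differentiating the expected rank one coordinate at a time gives
$$\frac d{dt}\mathbb E\,\mathrm{rk}(S_t)=\sum_a\mathbb E\big[\mathrm{rk}(S_t\cup\{a\})-\mathrm{rk}(S_t\setminus\{a\})\big]=L(1-\varphi(t)).$$
The whole space has rank $\dim P_k\ge L/2$, and both $S_+$ and $S_-$ are distributed as $S_{1/2}$. Integrating over $[0,1]$ and over $[0,1/2]$ therefore gives
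$$\int_0^1\varphi\le\frac12,\qquad\mathbb E\,\mathrm{def}(b)=2\int_0^{1/2}\varphi.\tag{3}$$

The event defining $\varphi$ is increasing. It is invariant under $\mathrm{GL}_\ell(\mathbb F_q)$, which acts transitively on the $L-1$ nonzero points. For large enough $C$, the threshold width in Fact 2 is at most $\eta$.

Suppose that $\varphi(1/2-2\eta)>\eta$. Then $\varphi>1-\eta$ on $[1/2-\eta,1]$, so
$$\int_0^1\varphi\ge(1-\eta)(\tfrac12+\eta)>\tfrac12,$$
contrary to (3). Thus $\varphi\le\eta$ on $[0,1/2-2\eta]$, and (3) gives $\mathbb E\,\mathrm{def}(b)\le2(\eta/2+2\eta)=5\eta$. ∎

**Lemma 6** (The rank audit). *Let $\alpha\in(0,1)$ and $D\ge1$. Suppose that every $c\in\mathcal C$ is Boolean and disagrees with some polynomial of degree at most $D$ over $\mathbb F_q$ with $\mu$-probability at most $\alpha/4$. Then $\mathcal C$ has an $\alpha$-audit of cost $\exp(O_q(\alpha^{-2}D^2\log^2N))$.*

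*Proof.* Put $e=\lceil\log_qN\rceil$ and $D'=(q-1)eD$. Choose $\ell=\lceil C'_q(D'+1)^2/\alpha^2\rceil$. We take $C'_q$ large enough that $C_q(D'+1)/\sqrt\ell\le\alpha/4$ and that Lemma 5 applies with $\eta=\alpha/10$.

*The design.* Let $K=\mathbb F_{q^e}$, and fix distinct $t_1,\dots,t_N\in K$. The seed consists of independent $p$-biased bits $z_{i,v}$, for $i\in[N]$ and $v\in K$. For $a\in\mathbb F_q^\ell$, put
$$A_a(t)=\sum_{j=0}^{\ell-1}a_jt^j,\qquad x_a(z)=\big(z_{i,A_a(t_i)}\big)_{i\in[N]} .$$
Distinct polynomials $A_a$ agree on fewer than $\ell$ elements of $K$. So the design has overlap at most $\ell$.

For fixed $z$, the $i$th bit of $x_a(z)$ depends on $a$ only through $A_a(t_i)$, which is a list of $e$ linear forms over $\mathbb F_q$. Every function of $e$ variables over $\mathbb F_q$ has degree at most $(q-1)e$. Consequently, if $Q$ has degree at most $D$, the function $a\mapsto Q(x_a(z))$ belongs to $P_{D'}$.

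*The score.* Set $U(z,b)=\min\{1,2\,\mathrm{def}(b)\}$. Lemma 5 gives $u(0)\le\alpha$, which is (A1).

For (A2), fix $c\in\mathcal C$ and its approximating polynomial $Q$. Let $\beta(z)$ be the fraction of indices $a$ at which $Q$ and $c$ disagree on $x_a(z)$. Every $x_a(z)$ has law $\mu$, so $\mathbb E\beta(z)\le\alpha/4$. By Lemma 4, any table $b$ agrees with $a\mapsto c(x_a(z))$ on at most a fraction $1/2+\alpha/4+\mathrm{def}(b)+\beta(z)$ of the indices. Hence
$$\frac1L\sum_ab_a\,c(x_a(z))\le2\,\mathrm{def}(b)+\frac\alpha2+2\beta(z).$$
The left side is also at most $1$. Thus $\Delta_c(z)\le\alpha/2+2\beta(z)$, whose expectation is at most $\alpha$.

*The corrector.* Lemma 3 supplies it. The total cost is $\mathrm{poly}(N,q^\ell,1/\alpha)=\exp(O_q(\ell))$. ∎

We now prove Theorem 4. Hoeffding's inequality shows that an average of $R$ independent variables in $[-1,1]$ deviates from its mean by more than $\alpha$ with probability at most
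$$2\exp(-R\alpha^2/2)\le2^{-\Lambda}\delta/16.\tag{4}$$

### D.2 Completeness

With probability at least $1-\delta/2$, the honest Prover's $h$ satisfies (1). Such an $h$ is $\varepsilon$-good by Lemmas 1 and 2. Fix it, and recall that it is independent of the seeds.

The spot-checks pass. The scores $U_j$ are independent and have mean $u(r_h)\le2\alpha$. For $g\in\{h,\operatorname{sgn}h\}$, the variables $\frac1L\sum_a\tilde r_{j,a}g(x_{j,a})$ are independent over $j$ and have mean $\langle r_h,g\rangle\in[-\alpha,\alpha]$. By (4), the three checks in Step 9 all pass except with probability at most $3\delta/16$. The total failure probability is below $\delta$.

### D.3 Soundness

Fix $f$ and an arbitrary Prover. For each of the at most $2^\Lambda$ possible circuits $h$, fix $c_h\in\mathcal C$ with
$$\langle r_h,c_h\rangle\ge\sup_{c\in\mathcal C}\langle r_h,c\rangle-\alpha .$$
These choices do not depend on the seeds. We use three events.

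**Event 1: the seeds are representative.** For every possible $h$ and every $g\in\{h,\operatorname{sgn}h,c_h\}$,
$$\Big|\frac1{RL}\sum_{j,a}r_h(x_{j,a})g(x_{j,a})-\langle r_h,g\rangle\Big|\le\alpha,\qquad\text{and}\qquad\frac1R\sum_j\Delta_{c_h}(z_j)\le2\alpha .$$
For each $h$ these are four averages over independent seeds. By (A2), (4) and a union bound, the event fails with probability at most $\delta/4$.

**Event 2: many false values are detected.** Either the Verifier has aborted by Step 7, or at most an $\alpha$ fraction of the $y_{j,a}$ are false.

The marks are independent of the seeds and of the Prover's reply. Let $w_1,\dots,w_\kappa$ be the fractions of false values in the groups. Step 7 passes with probability $\prod_i(1-w_i)\le\exp(-\sum_iw_i)$. If the overall fraction exceeds $\alpha$, this is at most $\exp(-\kappa\alpha)\le\delta/4$.

**Event 3: the scores are not unusually small.** Let $\mathbb E'$ denote expectation over Step 8, given the seeds and the reply. The event is
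$$\frac1R\sum_j\mathbb E'U_j\le\frac1R\sum_jU_j+\alpha .$$
The $U_j$ are conditionally independent, so by (4) it fails with probability at most $\delta/16$.

Suppose that all three events hold and the Verifier outputs $h$. At a false value we have $|\tilde r_{j,a}-r_h(x_{j,a})|\le1$. Events 1 and 2 therefore give, for $g\in\{h,\operatorname{sgn}h,c_h\}$,
$$\Big|\frac1{RL}\sum_{j,a}\tilde r_{j,a}\,g(x_{j,a})-\langle r_h,g\rangle\Big|\le2\alpha.\tag{5}$$
Together with Step 9, this shows that $|\langle r_h,h\rangle|$ and $|\langle r_h,\operatorname{sgn}h\rangle|$ are at most $4\alpha$.

The definition of $\Delta_{c_h}$ applies to every table, including the tables drawn in Step 8. Hence
$$\frac1{RL}\sum_{j,a}\tilde r_{j,a}\,c_h(x_{j,a})=\frac1R\sum_j\mathbb E'\,\frac1L\sum_ab_{j,a}\,c_h(x_{j,a})\le\frac1R\sum_j\big(\mathbb E'U_j+\Delta_{c_h}(z_j)\big)\le6\alpha .$$
The last step uses Step 9 and Events 1 and 3. By (5), $\langle r_h,c_h\rangle\le8\alpha$, so $\sup_c\langle r_h,c\rangle\le9\alpha$.

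It follows that $\mathrm{gap}(h)\le13\alpha=\varepsilon/4$, and $h$ is $\varepsilon$-good by Lemma 1. The three events fail with total probability less than $\delta$.

### D.4 Efficiency

The Verifier obtains values of $f$ only in Step 7, and it needs $\kappa$ of them. All other work by either party takes time $\mathrm{poly}(T,\log(1/\delta))$. This proves Theorem 4. ∎

*Proof of Theorem 1.* Put $\alpha=\varepsilon/52$. By Fact 1, the circuit class satisfies the hypothesis of Lemma 6 with $D=O_{q,d}(\log^d(s/\varepsilon))$. Boolean functions of degree at most $D$ satisfy it with no error. Apply Theorem 4 to the resulting audit. ∎

*Proof of Corollary 2.* Run Lemma 2 with this audit and output $\operatorname{sgn}h$. Lemma 1 gives error at most $\mathrm{opt}+\varepsilon$. Neither the corrector's query locations nor the estimation points depend on the current $h$. So the queries for all $T^2+1$ iterations can be chosen in advance. ∎

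## E Verifying Other Families of Datamodels

By Theorem 4, it suffices to construct $\alpha$-audits with $\alpha=\varepsilon/52$.

### E.1 Learners That Use Random Examples

The difficulty is that the Prover chooses its labels after seeing the whole sample. Blanc and Valiant (2025) showed that subsampling removes this kind of adaptivity. We prove the form that we need, which is a finite de Finetti theorem that preserves the marginal.

**Lemma 7.** *Let $Z_i=(x_i,b_i)$, $i\le L$, be exchangeable, where the $x_i$ are independent with law $\mu$ and $b_i\in\{\pm1\}$. Let $m\ge1$, $\eta\in(0,1)$ and $M=\lceil m/\eta^2\rceil$, and suppose that $L\ge Mm+Mm^2/\eta^2$. Then $(Z_1,\dots,Z_m)$ is within total variation distance $\eta$ of a mixture of i.i.d. sequences, each with $x$-marginal $\mu$.*

*Proof.* Use natural logarithms, and put $H_t=H(b_{t+1}\mid x_{t+1},Z_{\le t})\in[0,1]$. By exchangeability, $H_t$ is non-increasing. So some $t\in\{0,m,\dots,(M-1)m\}$ has $H_t-H_{t+m}\le1/M$.

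For $v<L$, exchangeability and the independence of the $x_i$ give
$$(L-v)\,I(x_{v+1};Z_{\le v})\le I(x_{>v};Z_{\le v})=I(x_{>v};b_{\le v}\mid x_{\le v})\le v .$$

Given $Z_{\le t}$, let $\nu$ be the following law on pairs. Draw $x\sim\mu$, and draw $b$ from the conditional law of $b_{t+1}$ given $x_{t+1}=x$ and $Z_{\le t}$, chosen arbitrarily where it is undefined. By the chain rule and exchangeability,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{t+1},\dots,Z_{t+m}\mid Z_{\le t})\,\big\|\,\nu^{\otimes m}\big)=\sum_{v=t}^{t+m-1}\big[I(x_{v+1};Z_{\le v})+H_t-H_v\big].$$
This is at most $m\cdot Mm/(L-Mm)+m/M\le2\eta^2$. By Pinsker's and Jensen's inequalities, the law of $(Z_{t+1},\dots,Z_{t+m})$ is within $\eta$ of $\mathbb E\,\nu^{\otimes m}$. Exchangeability finishes the proof. ∎

*Proof of Theorem 3(a).* Suppose the learner uses $n\le T_0$ examples. Its accuracy and confidence parameters are $\alpha/8$. So on every law of $(x,b)$ with marginal $\mu$, its hypothesis $g$ satisfies
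$$\mathbb E[b(c(x)-g(x))]\le\alpha/2\quad\text{for every }c\in\mathcal C,\tag{6}$$
where the expectation is over the training run and a fresh pair.

Put $m=n+1$ and $\eta=\alpha/8$, and take the least $L$ allowed by Lemma 7. The design consists of $L$ independent points, so it has overlap $0$.

The score repeats the following $J=\lceil2/\alpha^2\rceil$ times. It picks a random ordered list of $m$ distinct indices, trains $g$ on the first $n$ labelled points, and records $b\,g(x)$ at the last one. Let $V$ be the average record, and set $U=\max(V,0)$.

For uniform signs, each record has mean zero, and records on disjoint lists are independent. Two lists intersect with probability at most $m^2/L$. Hence $\mathbb EV^2\le1/J+m^2/L\le\alpha^2$, which gives (A1).

For (A2), fix $c$, and for each $z$ choose a table attaining $\Delta_c(z)$. Permute the labelled points uniformly at random. The resulting sequence satisfies the hypotheses of Lemma 7. Since $U\ge V$,
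$$\mathbb E\Delta_c(z)\le\mathbb E\big[b_m(c(x_m)-g(x_m))\big],$$
where $g$ is trained on $Z_1,\dots,Z_n$. The integrand lies in $[-2,2]$. By Lemma 7 and (6), the right side is at most $\alpha/2+4\eta=\alpha$. Lemma 3 supplies the corrector. ∎

### E.2 Decision Trees and Sparse Interactions

*Proof of Theorem 3(b).* We may assume $s\ge1$. Let $L=2^\ell$ be the least power of two with $L\ge3(s/\alpha)^4$. The seed consists of independent uniform points $z_0,\dots,z_\ell\in\{\pm1\}^N$. For $a\in\mathbb F_2^\ell$, put $x_a=z_0\prod_{j\ge1}z_j^{a_j}$, with coordinatewise products. To condition on $x_a=x$, sample $z_1,\dots,z_\ell$ and solve for $z_0$.

Set $U(z,b)=\min\{1,s\max_\xi|\hat b(\xi)|\}$, where $\hat b$ is the normalized Fourier transform of $b$ on $\mathbb F_2^\ell$. Every character of $x_a$ is, up to sign, a character of $a$. Hence $\Delta_c\le0$ for all $c\in\mathcal C$, which gives (A2).

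Now draw signs with means $r(x_a)$, and use the identity
$$\sum_\xi\hat b(\xi)^4=\mathbb E_{a,v,v'}\,b_ab_{a+v}b_{a+v'}b_{a+v+v'} .$$
The vectors $v,v'$ are linearly dependent with probability at most $3/L$. Otherwise the four indices are distinct, the first three corresponding points are independent and uniform, and the fourth is their product. The expected product of the signs is then $\sum_S\hat r(S)^4\le\max_S\hat r(S)^2$. By Jensen's inequality,
$$u(r)\le s\big(\max_S\hat r(S)^2+3/L\big)^{1/4}.$$

Taking $r=0$ gives (A1). If $u(r)>2\alpha$, then some $S$ has $|\hat r(S)|\ge(\alpha/s)^2$. The corrector runs the algorithm of Fact 3 with this threshold and outputs a random listed character with a random sign. This gives (A3) with $T=\mathrm{poly}(N,s,1/\alpha)$. ∎

## F Why Not Fewer Retrainings?

**Proposition 5.** *Let $p=1/2$, $\varepsilon\le1/8$, $\delta\le1/4$ and $N\ge\log_2(1/\varepsilon)$. Suppose $\mathcal C$ contains the constant $-1$ and all conjunctions of literals. Then every $(\varepsilon,\delta)$-PAC verifier for $\mathcal C$ has expected cost at least $1/(8\varepsilon)$ on some $f$. This holds with adaptive queries, any number of messages, and unbounded running time.*

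*Proof.* Choose $m$ with $2\varepsilon<2^{-m}\le4\varepsilon$. Let $f_0\equiv-1$. For $w\in\{\pm1\}^m$, let $f_w$ equal $+1$ exactly when the first $m$ coordinates equal $w$, and $-1$ otherwise. All these functions belong to $\mathcal C$. Since $\|f_0-f_w\|^2>8\varepsilon$, the triangle inequality shows that no $h$ is $\varepsilon$-good for both $f_0$ and $f_w$.

Let $\kappa$ be the expected cost of the honest interaction on $f_0$. Each evaluated point lies in exactly one of the $2^m$ subcubes. So for some $w$, the Verifier evaluates a point of subcube $w$ with probability at most $4\varepsilon\kappa$.

On input $f_w$, let the Prover behave as the honest Prover does on $f_0$. The two interactions coincide unless the Verifier evaluates a point of that subcube. Thus, with probability at least $1-\delta-4\varepsilon\kappa$, the Verifier outputs an $h$ that is $\varepsilon$-good for $f_0$, and hence not for $f_w$. Soundness gives $1-\delta-4\varepsilon\kappa\le\delta$, so $\kappa\ge1/(8\varepsilon)$. ∎
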